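# Exact Feedback g-Linearization of Smooth Itô Systems Has No Borel Criterion from Dimension Three On

Claude

*Autonomous unpublished manuscript*

**Abstract:** An Itô control system is *g-linearizable* if a change of coordinates and a feedback make its drift and control vectorfield linear and controllable, with no requirement on the dispersion. Sládeček reduced this property to a set of partial differential equations and asked for a general geometric criterion. We study the local problem at an equilibrium, with one input and one Brownian motion. In dimension at most two, the 3-jet of the system decides it. In every dimension $n\ge3$ and for every $2\le r\le\infty$, the smooth systems that are g-linearizable by a $C^r$ transformation form a complete analytic set, which is therefore not Borel. No countable combination of rank, bracket, integral or limit conditions can characterize them. For polynomial systems with rational coefficients in a sufficiently large fixed dimension, we also prove that smooth and real analytic g-linearizability are undecidable.

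**Keywords:** exact linearization, feedback linearization, Itô integral, complete analytic set, undecidability. **MSC:** 93B18, 93E03, 03E15, 03D35.

## 1 Introduction

Feedback linearizability of a deterministic single-input system is decided by one rank condition and one involutivity condition. Sládeček [11] examined six stochastic versions of this problem and singled out Itô g-linearization as probably the hardest. The first item on his list of open problems asks for its general solution, including geometric criteria.

We show that for smooth systems a criterion exists in dimensions one and two (Proposition 4), and that no Borel criterion exists in any higher dimension (Theorem 8). The examples behind Theorem 8 are not real analytic, so we treat polynomial systems separately. For these, no algorithm decides smooth or real analytic linearizability once the dimension is large (Theorem 11).

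### 1.1 Dynamical Systems

A system is a triplet $\Theta=(f,g,\sigma)$ of smooth vectorfields on $\mathbb R^n$. It represents the Itô equation
$$dx=f(x)\,dt+g(x)u\,dt+\sigma(x)\,dw$$
with scalar $u$ and $w$. As in [11], the origin is an equilibrium: both $f$ and the correcting term $-\frac12\frac{\partial\sigma}{\partial x}\sigma$ vanish there. Such systems form a closed subset $\mathbb X_n$ of $C^\infty(\mathbb R^n,\mathbb R^{3n})$, hence a Polish space.

The Lie derivative, the Itô term and the generator are
$$\mathcal L_f=\sum_i f_i\partial_i,\qquad P_\sigma=\tfrac12\sum_{i,j}\sigma_i\sigma_j\partial_i\partial_j,\qquad \mathcal A=\mathcal L_f+P_\sigma .$$

### 1.2 Linearity

**Definition 1.** Let $r\in\{2,3,\dots,\infty,\omega\}$, where $C^\omega$ means real analytic. A system is **$C^r$ g-linearizable** if, near the origin,
$$\mathcal AT+\alpha\,\mathcal L_gT=AT,\qquad \beta\,\mathcal L_gT=B$$
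for some local $C^r$ diffeomorphism $T$ with $T(0)=0$, some continuous $\alpha,\beta$ with $\alpha(0)=0$ and $\beta(0)\neq0$, and some controllable pair $(A,B)$.

For $r=\infty$ this is the local form of the definition in [11].

### 1.3 Criteria

By a **Borel criterion** we mean a condition that defines a Borel subset of $\mathbb X_n$. Rank conditions at the origin are of this kind, as are differential identities of any order required near the origin. So are inequalities between integrals, suprema or limits of continuous expressions in the coefficients and their derivatives. The class is closed under negation and under countable conjunction and disjunction.

A subset of a Polish space is **analytic** if it is the projection of a Borel subset of its product with another Polish space. It is **complete analytic** if, in addition, every analytic subset of the Cantor space is its preimage under a continuous map. A complete analytic set is not Borel. We use the classical fact that the trees on $\mathbb N_0$ with an infinite branch form a complete analytic set [5, Theorem 27.1].

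### 1.4 Previous Work

For deterministic systems, smooth linearizability holds exactly when $g,\dots,\operatorname{ad}_f^{n-1}g$ are independent at the origin and the first $n-1$ of them span an involutive distribution nearby [4]. This Borel criterion also settles Stratonovich g-linearization [11].

For Itô systems, Sládeček [11] disputes a criterion proposed by Lahdhiri and Alouani and gives one under a commutation hypothesis on $\sigma$. He also observes that commutators of second order operators generally have order three. This blocks the deterministic method, but leaves room for other criteria. Pan [9, 10] gives geometric conditions for complete linearization and for several canonical forms. Mellone and Scarciotti [8] characterize a linearization in which the noise is absent from the first $n-1$ coordinates. In these works the Itô term is handled by passing to the Stratonovich drift. To our knowledge, neither of our two negative results has appeared before.

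Several ideas come from other fields.

- Proving that a property is not Borel, in order to exclude a classification, is familiar in dynamics; see Foreman [2].
- Section 3 is related to the transfinite iteration of weak-* sequential closures, and in particular to the coding of trees by subspaces of $\ell_1$ due to Humphreys and Simpson [3].
- Coding a Diophantine equation in the eigenvalues of an Euler-type operator, with a geometric series on the right-hand side, appears in Denef and Lipshitz [1].

For a recent undecidability result about stability of polynomial vectorfields, see Korda [6]. Our main work is to realize such codings in the linearization equations with a single Brownian motion and, for Theorem 8, with only three states.

## 2 Linearization Equations

### 2.1 Useful Relations

The following is the canonical form of [11], with invertibility and the equilibrium condition made explicit.

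**Proposition 2.** *A system is $C^r$ g-linearizable if and only if there is a local $C^r$ diffeomorphism $T$ with $T(0)=0$ and*
$$T_{i+1}=\mathcal AT_i,\quad \mathcal L_gT_i=0\quad(1\le i<n),\qquad \mathcal L_gT_n(0)\ne0,\qquad \mathcal AT_n(0)=0. \tag{1}$$

*Proof.* Compose $T$ with a linear map that brings $(A,B)$ to controllable canonical form. The equations of Definition 1 then give (1). Conversely, take $\alpha=-\mathcal AT_n/\mathcal L_gT_n$ and $\beta=1/\mathcal L_gT_n$. ∎

**Lemma 3.** *Let $3\le l\le n$. Suppose that the first $l-1$ state equations involve only $x_1,\dots,x_l$ and do not contain $u$. Suppose that the others are $dx_i=x_{i+1}dt$ for $l\le i<n$, and $dx_n=u\,dt$. If $T\in C^2$ satisfies (1), then $T_1,T_2$ are independent of $x_l,\dots,x_n$ near the origin.*

*Proof.* We show by descending induction on $m=n,\dots,l$ that $T_1,\dots,T_{m-1}$ are independent of $x_m,\dots,x_n$. For $m=n$ this is part of (1). Assume it for some $m>l$, and let $i\le m-2$. Then $T_{i+1}=\mathcal AT_i$ is affine in $x_m$ with slope $\partial_{m-1}T_i$. Since $T_{i+1}$ is independent of $x_m$, this slope vanishes. ∎

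### 2.2 Dimensions One and Two

The condition $g(0)\ne0$ is always necessary. For $n=1$ it is also sufficient, with $T=x$.

**Proposition 4.** *Let $n=2$ and $g(0)\neq0$. Choose a smooth local first integral $y$ of $g$ with $y(0)=0$ and $dy(0)\ne0$. Put $a=\mathcal Ay$ and $s=(\mathcal L_\sigma y)^2$. For each $2\le r\le\infty$, the system is $C^r$ g-linearizable if and only if there is $\tau\in\mathbb R$ such that $F=a+\tau s$ satisfies*
$$F(0)=0,\qquad \mathcal L_gF(0)\ne0,\qquad\text{and, in case } s(0)=0,\quad \mathcal AF(0)=0 .$$
*This condition depends only on the 3-jet of the system at the origin.*

*Proof.* The equation $\mathcal L_gT_1=0$ means $T_1=\phi(y)$, and after scaling $T$ we may assume $\phi'(0)=1$. Then $T_2=a\phi'(y)+\frac12s\phi''(y)$. On the integral curve $\{y=0\}$ of $g$, this equals $F$ with $\tau=\frac12\phi''(0)$. So the first two conditions say that $T_2(0)=0$ and $\mathcal L_gT_2(0)\ne0$. The latter makes $T$ a local diffeomorphism. It remains to treat $\mathcal AT_2(0)=0$.

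If $s(0)\ne0$, take $\phi=y+\tau y^2+\rho y^4$. Then $\mathcal AT_2(0)$ is affine in $\rho$ with slope $6s(0)^2$, so it can be made zero.

If $s(0)=0$, then also $a(0)=F(0)=0$. In coordinates that include $y$, the $y$-components of the drift and the dispersion both vanish at the origin. Thus $\mathcal A$ differentiates there only along $\{y=0\}$, and $\mathcal AT_2(0)=\mathcal AF(0)$.

The conditions involve the 2-jets of $f,g,\sigma$ and the 4-jet of $y$. If $y$ is chosen linear on a line transversal to $g(0)$, its 4-jet is determined by the 3-jet of $g$. ∎

## 3 A Moment Problem

### 3.1 Paths

A **path** is a sequence $\pi=(j_0,j_1,\dots)$ of positive integers with $j_{l+1}\in\{2j_l,2j_l+1\}$. Each step appends one binary digit. A set $S\subset\mathbb N$ is **good** if it contains a path with infinitely many odd terms. We regard subsets of $\mathbb N$ as points of the Cantor space $2^{\mathbb N}$.

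**Lemma 5.** *There is a continuous map $\mathcal T\mapsto S_{\mathcal T}$ from trees on $\mathbb N_0$ to $2^{\mathbb N}$ such that $S_{\mathcal T}$ is good if and only if $\mathcal T$ has an infinite branch.*

*Proof.* Every positive integer has a unique binary expansion of the form $1\,0^{a_1}1\cdots0^{a_l}1\,0^N$ with $l,N\ge0$. Put the integer in $S_{\mathcal T}$ when $(a_1,\dots,a_l)\in\mathcal T$. A path with infinitely many odd terms consists of the sufficiently long initial segments of a word $1\,0^{a_1}1\,0^{a_2}1\cdots$. It lies in $S_{\mathcal T}$ exactly when $(a_1,a_2,\dots)$ is a branch. ∎

### 3.2 Test Functions

Fix $R\in\{1,2,\dots,\infty\}$. Let $k_j$ be the number of ones in the binary expansion of $j$, and set
$$d_j=\min(k_j,R),\qquad h_j=16^{-j-1},\qquad I_j=(2h_j,4h_j).$$
The intervals $I_j$ are disjoint.

Choose a smooth $\varphi\ge0$ with support in $[-\frac12,\frac12]$ and integral 1. Choose a smooth $\zeta$ with compact support in $(-1,1)$ that equals 1 near $[-\frac12,\frac12]$. Define
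$$\varphi_j(x)=h_j^{-1}\varphi(x/h_j-3),\qquad \varphi_j^*(x)=\varphi_j(-x),\qquad \mu_j=(-1)^{d_j}k_j\,\varphi_j^{(d_j)},$$
$$\theta_j(x)=\frac{(x-3h_j)^{d_j}}{k_j\,d_j!}\,\zeta(x/h_j-3).$$
The functions $\varphi_j,\mu_j,\theta_j$ are supported in $I_j$. For $v$ of class $C^R$ on $I_j$, put
$$m_j(v)=\int v\mu_j=k_j\int v^{(d_j)}\varphi_j .$$
Then $m_j(1)=0$, $m_j(\theta_j)=1$, and $m_j(\theta_l)=0$ for $l\ne j$. All derivatives of $x^d/d!$ are bounded by 1 on $[-1,1]$, so
$$|\theta_j^{(N)}|\le C_N\,h_j^{\,d_j-N}/k_j \tag{2}$$
with $C_N$ independent of $j$. For a path $\pi$, write $v_\pi=1+\sum_{j\in\pi}\theta_j$.

Given $S\subset\mathbb N$, define four test functions for each $j\ge1$:
$$\psi_{4j-3}=(\varphi_j^*)',\qquad \psi_{4j-2}=\varphi_j^*-\sum_{l=j}^{2j-1}\mu_l,$$
$$\psi_{4j-1}=\mu_j-\mu_{2j}-\mu_{2j+1},\qquad \psi_{4j}=\begin{cases}\mu_j,&j\notin S,\\ 0,&j\in S.\end{cases}$$
Each $\psi_i$ has compact support in $\{0<|x|<2^{-i-1}\}$. Consider the equations
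$$\int v\,\psi_i=0\qquad\text{for all sufficiently large } i. \tag{3}$$

**Proposition 6.**

(i) *If $v$ is $C^R$ near 0, $v(0)\neq0$ and (3) holds, then $S$ is good.*

(ii) *For every path $\pi\subset S$, the function $v_\pi$ satisfies (3). If $\pi$ has infinitely many odd terms, then $v_\pi\in C^R$, and $v_\pi-1$ vanishes at 0 together with its derivatives of order at most $R$.*

*Proof.* (i) Write $m_j=m_j(v)$. By the first family of equations, $v'$ has a zero in $-I_j$ for all large $j$. Rolle's theorem gives $v^{(d)}(0)=0$ for every finite $d$ with $1\le d\le R$. Doubling $j$ changes neither $k_j$ nor $d_j$. Hence, for every $j$,
$$\lim_{N\to\infty}m_{2^Nj}=k_j\,v^{(d_j)}(0)=0. \tag{4}$$

By the second family, $\sum_{l=j}^{2j-1}m_l\to v(0)\ne0$. So we can choose $j_0$ with $m_{j_0}\ne0$, and so large that all four equations hold for every $j\ge j_0$.

Define $j_{l+1}=2j_l+1$ if $m_{2j_l+1}\ne0$, and $j_{l+1}=2j_l$ otherwise. In the second case the third family gives $m_{j_{l+1}}=m_{j_l}$. Thus every $m_{j_l}$ is nonzero, and the fourth family shows that the path lies in $S$. If it had only finitely many odd terms, $m_{j_l}$ would eventually be a nonzero constant, contradicting (4).

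(ii) We have $v_\pi=1$ on the negative axis, and $j\mapsto m_j(v_\pi)$ is the indicator of $\pi$. Let $j\ge j_0$. The path has exactly one term in $[j,2j-1]$. It contains exactly one of $2j,2j+1$ if $j\in\pi$, and neither otherwise. Together with $\pi\subset S$, this gives all four equations.

If $\pi$ has infinitely many odd terms, then $k_j\to\infty$ along $\pi$. For each finite $N\le R$ we eventually have $d_j\ge N$, so the bound (2) tends to zero along $\pi$. The supports are disjoint, so the series defining $v_\pi$ converges in $C^N$. Each $\theta_j$ vanishes near 0, which gives the last assertion. ∎

## 4 Smooth Case

Fix $n\ge3$ and $2\le r\le\infty$, and apply Section 3 with
$$R=r+2n-3 .$$
We construct a system whose linearization equations impose (3) on $v=\partial_1T_1(\cdot,0)$. Each test function acts in its own horizontal strip of the $(x_1,x_2)$-plane.

### 4.1 Construction of the System

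Let $J_i=[2^{-i-1},2^{-i}]$ for $i\ge1$. Choose a smooth function $e(x_2)\ge0$ that vanishes outside $\bigcup J_i$. On each $J_i$, let it be symmetric about the midpoint and vanish exactly at the midpoint and the two ends. A sum of sufficiently small bump functions will do.

For $x_1>-1$, define
$$W_i(x_1,x_2)=\pm\exp\Big(-\frac{1+x_1}{e(x_2)}\Big),$$
with the plus sign on the lower open half of $J_i$ and the minus sign on the upper open half. Put $W_i=0$ elsewhere. The exponential vanishes to infinite order at the zeros of $e$, so $W_i$ is smooth. It satisfies
$$e\,\partial_1W_i=-W_i,\qquad e^2\,\partial_2W_i=(1+x_1)e'\,W_i. \tag{5}$$
Let $E_i=\int_{-\infty}^{x_2}W_i(x_1,t)\,dt$. By symmetry, $E_i$ is positive for $x_2$ in the interior of $J_i$ and zero elsewhere.

For constants $\delta_i>0$, put $\Psi_i=\delta_i\psi_i(x_1)$ and $G_i=1+\Psi_iE_i$, and define
$$b=\sum_i\frac{e\,\Psi_iW_i}{G_i},\qquad c=\sum_i\frac{e\,\Psi_i\,\partial_1E_i}{G_i}.$$
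The terms are extended by zero to $\mathbb R^2$. We choose each $\delta_i$, independently of $S$, so small that:

(a) $G_i\ge\frac12$, and the $i$-th terms of $b$ and $c$ have $C^i$ norm at most $2^{-i}$;

(b) for every path $\pi$, the function $E_i\int_{-\infty}^{x_1}\Psi_iv_\pi$ has $C^i$ norm at most $2^{-i}$ on $\{|x_1|\le\frac12\}$.

This is possible because, for fixed $i$, there are only finitely many possibilities for $\psi_i$ and $\psi_iv_\pi$, and all are smooth. Thus $b$ and $c$ are smooth and vanish for $x_2\le0$.

Let $\chi=\exp(-1/(x_1^2-x_2^2))$ for $|x_1|>|x_2|$, and $\chi=0$ elsewhere. The system $\Theta_S$ is
$$\begin{aligned}
dx_1&=(x_2-b\,x_3)\,dt+dw,\\
dx_2&=\big((1+c)x_3-\tfrac12(1+x_1)e'x_3^2+\chi x_3^3\big)\,dt+e\,x_3\,dw,\\
dx_i&=x_{i+1}\,dt\qquad(3\le i<n),\\
dx_n&=u\,dt .
\end{aligned}\tag{6}$$
At the origin it has the same Taylor series as the linear system
$$dx_1=x_2\,dt+dw,\qquad dx_i=x_{i+1}\,dt\quad(2\le i<n),\qquad dx_n=u\,dt. \tag{7}$$
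In particular $\Theta_S\in\mathbb X_n$. Each term of $b$ and $c$ depends on at most one bit of $S$, so (a) shows that $S\mapsto\Theta_S$ is continuous.

### 4.2 Equations for a Single Unknown

The generator of (6) is
$$\mathcal A=\tfrac12\partial_1^2+x_2\partial_1+x_3Q_1+\tfrac12x_3^2Q_2+x_3^3Q_3+\sum_{i=3}^{n-1}x_{i+1}\partial_i, \tag{8}$$
where
$$Q_1=e\,\partial_1\partial_2+(1+c)\partial_2-b\,\partial_1,\qquad Q_2=e^2\partial_2^2-(1+x_1)e'\partial_2,\qquad Q_3=\chi\,\partial_2 .$$

Let $\lambda=p(x_1)+E_i\,q(x_1)$ with $p,q\in C^2$. In the strip $x_2\in J_i$, relations (5) and the definitions of $b,c$ give
$$e\,\partial_1\partial_2\lambda+\partial_2\lambda=eW_i\,q',\qquad c\,\partial_2\lambda-b\,\partial_1\lambda=-\frac{e\Psi_iW_i}{G_i}\,(p'+E_iq').$$
Therefore, in this strip,
$$Q_1\lambda=\frac{eW_i}{G_i}\,(q'-\Psi_ip'),\qquad Q_2\lambda=0,\qquad Q_3\lambda=\chi W_i\,q. \tag{9}$$

**Proposition 7.** *The system $\Theta_S$ is $C^r$ g-linearizable if and only if $S$ is good.*

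*Proof (necessity).* Let the $C^r$ diffeomorphism $T$ satisfy (1) on a small open cube centered at the origin, and put $\lambda=T_1$. By Lemma 3, both $\lambda$ and $\mathcal A\lambda$ depend only on $(x_1,x_2)$. Comparing powers of $x_3$ in (8), we obtain
$$Q_1\lambda=Q_2\lambda=Q_3\lambda=0. \tag{10}$$

Put $p=\lambda(\cdot,0)$. At the origin $Q_1=\partial_2$ and $d\lambda\ne0$, so $p'(0)\ne0$. On the $x_1$-axis, (8) reduces to $\frac12\partial_1^2$. The restrictions $t_i$ of $T_i$ to this axis therefore satisfy $t_{i+1}=\frac12t_i''$. Since $t_n\in C^r$, we get $p=t_1\in C^{r+2n-2}$, that is, $p'\in C^R$.

Let $i$ be so large that $2^{-i}$ is less than the half-width of the cube. On each open half of $J_i$, the equation $Q_2\lambda=0$ is a first order linear ODE in $x_2$ for $\partial_2\lambda$, with nonvanishing solution $W_i$. Hence
$$\lambda=p_-+E_iq_-\ \text{ on the lower half},\qquad \lambda=p_++E_iq_+\ \text{ on the upper half}.$$
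Here $p_\pm(x_1)$ are the restrictions of $\lambda$ to the two edges of the strip, and $q_\pm(x_1)=(\lambda-p_\pm)/E_i$ are $C^2$. By (9) and (10),
$$q_\pm'=\Psi_i\,p_\pm',\qquad q_\pm(x_1)=0\quad\text{for }|x_1|\ge2^{-i}. \tag{11}$$

Let $\Delta=q_+-q_-$, and let $\bar E(x_1)$ be the restriction of $E_i$ to the midline of the strip. Continuity of $\lambda$ there gives $p_+-p_-=-\bar E\Delta$. Substituting this into (11) gives
$$(1+\Psi_i\bar E)\,\Delta'=-\Psi_i\bar E'\,\Delta .$$
The leading coefficient is at least $\frac12$, and $\Delta(-2^{-i})=0$. Thus $\Delta=0$ and $p_+=p_-$.

Consecutive strips share an edge, so the restrictions of $\lambda$ to all these edges coincide. By continuity they equal $p$. Integrating (11) now gives $\int p'\psi_i=0$ for all large $i$. By Proposition 6(i), $S$ is good. ∎

*Proof (sufficiency).* Let $\pi\subset S$ be a path with infinitely many odd terms. By Proposition 6(ii), there is $i_0$ such that $\int v_\pi\psi_i=0$ for $i\ge i_0$. On the region $|x_1|<\frac12$, $x_2<2^{-i_0}$, define
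$$p=\int_0^{x_1}v_\pi,\qquad q_i=\int_{-\infty}^{x_1}\Psi_iv_\pi,\qquad \lambda=p+\sum_{i\ge i_0}E_iq_i .$$
By (b) the sum is smooth, and it vanishes for $x_2\le0$. Hence $\lambda\in C^{R+1}$, and $\lambda$ has the same $(R+1)$-jet at the origin as $x_1$.

We have $q_i'=\Psi_ip'$. The moment equation gives $q_i=0$ for $|x_1|\ge2^{-i-1}$, so $\chi W_iq_i=0$. By (9), equations (10) hold in every strip. They also hold for $x_2\le0$, where $\lambda=p$ and $b=0$.

Put $T_i=\mathcal A^{i-1}\lambda$ for $1\le i\le n$. These functions are $C^r$, because $R+1-2(n-1)=r$. By (8) and (10), $T_2$ depends only on $(x_1,x_2)$. Inductively, $T_i$ depends only on $x_1,\dots,x_i$ for $i\ge2$. Thus $\mathcal L_gT_i=0$ for $i<n$.

Since (6) and (7) have the same Taylor series, $T$ has the same $r$-jet at the origin as the identity. So $T$ is a local diffeomorphism with $T(0)=0$, $\mathcal L_gT_n(0)=1$ and $\mathcal AT_n(0)=0$. Proposition 2 applies. ∎

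### 4.3 Nonexistence of a Criterion

**Theorem 8.** *Let $n\ge3$ and $2\le r\le\infty$. The $C^r$ g-linearizable systems form a complete analytic subset of $\mathbb X_n$. No Borel criterion characterizes them, even within the compact family (6), whose members share $g$ and $\sigma$ and have the Taylor series of (7) at the origin.*

*Proof.* Let $B_N$ be the closed ball of radius $1/N$. Consider the pairs $(\Theta,T)\in\mathbb X_n\times C^r(B_N,\mathbb R^n)$ that satisfy (1), $T(0)=0$ and $\det T'(0)\ne0$. They form the intersection of a closed set and an open set in a Polish space. The linearizable systems are the union over $N$ of the projections of these sets, so they form an analytic set.

By Lemma 5 and Proposition 7, its preimage under the continuous map $\mathcal T\mapsto\Theta_{S_{\mathcal T}}$ is the set of trees with an infinite branch. This proves completeness. A Borel criterion valid on the family (6) would make that set of trees Borel, which is impossible. ∎

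## 5 Polynomial Case

Polynomial systems with rational coefficients form a countable set, so the relevant question for them is whether an algorithm exists. In this section $r\in\{\infty,\omega\}$.

### 5.1 Embedding of a Second Order Equation

**Proposition 9.** *Let $V$ be a polynomial vectorfield and $H$ a polynomial on $\mathbb R^d$, both with rational coefficients. For each $n\ge2d+3$, one can compute a polynomial system in $\mathbb X_n$ with rational coefficients that is $C^r$ g-linearizable if and only if $P_VF=H$ has a $C^r$ solution near the origin.*

*Proof.* Use states $z,s,y\in\mathbb R$ and $\xi,\rho\in\mathbb R^d$. Write $Z_i=\xi_i+s\rho_i$ for $1\le i\le d$, and set $Z_{d+1}=\rho_1$ and $\rho_{d+1}=s$. Consider
$$\begin{aligned}
dz&=(Z_1-y^4H(\xi))\,dt+y^5\,dw,\\
d\xi&=y^2V(\xi)\,dw,\\
d\rho_i&=\rho_{i+1}\,dt+(Z_{i+1}-s\rho_{i+1}-y\rho_i)\,dw\qquad(1\le i\le d),\\
ds&=y\,dt+dw,\\
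dy&=u\,dt .
\end{aligned}$$
If $n>2d+3$, insert further integrators between $u$ and $y$. At the origin we have $f=0$, $\sigma=\partial_s$ and $\partial\sigma/\partial s=0$, so the system belongs to $\mathbb X_n$.

Suppose $P_VF=H$. Then $\mathcal A(z+F(\xi))=Z_1$. The Itô product rule gives $\mathcal AZ_i=Z_{i+1}$ for $i\le d$. Hence
$$T=\big(z+F(\xi)-F(0),\,Z_1,\dots,Z_d,\,\rho_1,\dots,\rho_d,\,s,\,y\big),$$
followed by the states of the extra integrators, is a local diffeomorphism satisfying (1).

Conversely, let a local diffeomorphism $T$ satisfy (1). Put $\lambda=T_1$ and $\kappa=\partial_z\lambda$. By Lemma 3, $\lambda$ and $\mathcal A\lambda$ are independent of $y$ and of the extra states. Write $\sigma=\sigma^0+y\sigma^1+y^2V+y^5\partial_z$, where
$$\sigma^0=\partial_s+\sum_i(Z_{i+1}-s\rho_{i+1})\partial_{\rho_i},\qquad \sigma^1=-\sum_i\rho_i\partial_{\rho_i}.$$
The coefficients of $y^4,y^5,y^6,y^7,y^{10}$ in $\mathcal A\lambda$ give, in this order,
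$$P_V\lambda=H\kappa,\qquad \mathcal L_{\sigma^0}\kappa=0,\qquad \mathcal L_{\sigma^1}\kappa=0,\qquad \mathcal L_V\kappa=0,\qquad \partial_z\kappa=0 .$$

By the third equation, $\kappa$ is constant along rays in $\rho$, and so by continuity it is independent of $\rho$. The second and fifth equations then give $\kappa=\kappa(\xi)$. Differentiating the first in $z$ gives $P_V\kappa=0$, and hence $\mathcal A\kappa=0$.

The operator $\mathcal A$ commutes with $\partial_z$, so $\partial_zT_i=\mathcal A^{i-1}\kappa=0$ for $i\ge2$. Invertibility of $T$ forces $\kappa(0)\ne0$. Let $F(\xi)$ be the restriction of $\lambda/\kappa$ to $z=s=0$, $\rho=0$. Then
$$H\kappa=P_V(\kappa F)=\kappa P_VF+FP_V\kappa+(\mathcal L_V\kappa)(\mathcal L_VF)=\kappa P_VF .$$
Thus $P_VF=H$. ∎

### 5.2 Resonances

Consider Diophantine systems of the form
$$\eta_{ij}=\eta_i\eta_j\quad(1\le i\le j\le p),\qquad \ell_1(\nu)=\dots=\ell_q(\nu)=0. \tag{12}$$
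Here $\nu\in\mathbb N_0^M$ lists all the unknowns $\eta_i,\eta_{ij}$, and the $\ell_l$ are affine forms with integer coefficients.

By the Davis–Putnam–Robinson–Matiyasevich theorem [7], there is one integer polynomial with a parameter such that the existence of a zero in nonnegative integers is undecidable as the parameter varies. Introducing unknowns for its monomials and their divisors puts the equation in the form (12). Therefore solvability of (12) is undecidable for some fixed $p$ and $q$.

**Proposition 10.** *From (12) one can compute $V$ and $H$ as in Proposition 9, with $d$ bounded in terms of $p$ and $q$, such that:*

(i) *if (12) is solvable, then $P_VF=H$ has no smooth solution near the origin;*

(ii) *otherwise it has a real analytic solution near the origin.*

*Proof.* We first merge (12) into one equation. Let $\vartheta=2^{1/N}$ with $N=2^{p+1}+2q+1$. Write $\eta_{ji}=\eta_{ij}$, and put
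$$X(\nu)=\sum_{i=1}^p\vartheta^{2^i}\eta_i,\qquad Y(\nu)=\sum_{i,j=1}^p\vartheta^{2^i+2^j}\eta_{ij}+\sum_{l=1}^q\vartheta^{2l-1}\ell_l(\nu),\qquad \Lambda=X^2-Y .$$
The exponents $2^i+2^j$ are even and determine the unordered pair $\{i,j\}$. The exponents $2l-1$ are odd. All are smaller than $N$, the degree of $\vartheta$ over $\mathbb Q$. Hence $\Lambda(\nu)=0$ is equivalent to (12).

Write $X=X_0+\sum_{k=1}^MX_k\nu_k$ and $Y=Y_0+\sum_{k=1}^MY_k\nu_k$. For $0\le k\le M$, solve a quadratic equation to obtain complex numbers $a_k,a_k'$ with
$$a_k+a_k'=X_k,\qquad a_k^2+a_k'^{\,2}=Y_k .$$
Together with $\vartheta$, they generate a number field $K$ of degree $D\le2^{M+1}N$. Fix a basis $\omega_1,\dots,\omega_D$ of $K$ over $\mathbb Q$.

Let $d=2(M+1)D$, and split $\xi\in\mathbb R^d$ into blocks $\xi_k,\xi_k'\in\mathbb R^D$. Let $V_0$ be the linear vectorfield that acts on these blocks by the rational matrices of multiplication by $a_k$ and $a_k'$. For each embedding $\tau\colon K\to\mathbb C$, put
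$$L_{k\tau}=\sum_l\tau(\omega_l)\xi_{kl},\qquad L'_{k\tau}=\sum_l\tau(\omega_l)\xi'_{kl},\qquad U_{k\tau}=L_{k\tau}L'_{k\tau}.$$
The $d$ linear forms $L_{k\tau},L'_{k\tau}$ are independent over $\mathbb C$. They are eigenfunctions of $\mathcal L_{V_0}$ with eigenvalues $\tau(a_k),\tau(a_k')$.

A monomial with exponents $n_i$ in linear eigenfunctions with eigenvalues $\gamma_i$ is an eigenfunction of $2P_{V_0}$, with eigenvalue $(\sum\gamma_in_i)^2-\sum\gamma_i^2n_i$. In particular, the distinct monomials $\Phi_{\tau\nu}=U_{0\tau}\prod_{k\ge1}U_{k\tau}^{\nu_k}$ satisfy
$$2P_{V_0}\Phi_{\tau\nu}=\tau(\Lambda(\nu))\,\Phi_{\tau\nu}. \tag{13}$$

Define
$$H_0=\sum_{\tau,\nu}\Phi_{\tau\nu}=\sum_\tau\frac{U_{0\tau}}{\prod_{k\ge1}(1-U_{k\tau})},\qquad \Pi=\prod_\tau\prod_{k\ge1}(1-U_{k\tau}).$$
The polynomials $\Pi$ and $\Pi H_0$ are Galois invariant, so their coefficients are rational. Take $V=\Pi V_0$ and $H=\Pi^2H_0$. All these steps are effective. Since $P_V=\Pi^2P_{V_0}$ and $\Pi(0)=1$, the equation $P_VF=H$ is locally equivalent to $P_{V_0}F=H_0$.

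(i) Suppose $\Lambda(\nu)=0$. The operator $P_{V_0}$ is diagonal on monomials in the forms $L_{k\tau},L'_{k\tau}$. By (13), the coefficient of $\Phi_{\tau\nu}$ in the Taylor series of $P_{V_0}F$ is zero for every smooth $F$. In $H_0$ this coefficient is 1.

(ii) Now every $\Lambda(\nu)$ is a nonzero algebraic integer, so $\prod_\tau|\tau(\Lambda(\nu))|\ge1$. Each factor is $O((1+|\nu|)^2)$. Hence $|\tau(\Lambda(\nu))|^{-1}=O((1+|\nu|)^{2D})$, and the series
$$\sum_{\tau,\nu}\frac{2\,\Phi_{\tau\nu}}{\tau(\Lambda(\nu))}$$
converges in a complex neighborhood of the origin. By (13), its real part is a real analytic solution. ∎

**Theorem 11.** *There is $n_0$ such that, for every $n\ge n_0$, no algorithm decides whether a polynomial system in $\mathbb X_n$ with rational coefficients is $C^\infty$ g-linearizable. The same holds for $C^\omega$ g-linearizability.*

*Proof.* Fix $p,q$ for which (12) is undecidable. Let $d_0$ bound $d$ in Proposition 10, and put $n_0=2d_0+3$. For $n\ge n_0$, Propositions 10 and 9 effectively convert (12) into a system in $\mathbb X_n$. This system is $C^\omega$ g-linearizable if (12) has no solution, and is not even $C^\infty$ g-linearizable otherwise. ∎

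## 6 Example: Loss of Smoothness

Take the family (6) with $n=3$ and $r=\infty$, so that $d_j=k_j$. Let $S$ be the set of integers with an even number of binary ones. A step $j\mapsto2j+1$ changes this parity, so $S$ is not good. By Proposition 7, $\Theta_S$ has no smooth linearizing transformation.

Now choose $j\in S$ with $k_j=k\ge6$. The path $\pi=(j,2j,4j,\dots)$ lies in $S$, so $v_\pi$ satisfies (3). By (2), $v_\pi$ is $C^{k-1}$ and has the same $(k-1)$-jet at 0 as the constant 1. The sufficiency proof of Proposition 7, applied to this $v_\pi$, gives $\lambda\in C^k$ and a linearizing transformation of class $C^{k-4}$.

Thus this smooth system with three states is $C^r$ g-linearizable for every finite $r$, but not $C^\infty$ g-linearizable.

## 7 Conclusion

### 7.1 Main Results

The table summarizes local g-linearization at an equilibrium, with one input and one Brownian motion.

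| Systems | Transformations | Result |
|---|---|---|
| Deterministic or Stratonovich, smooth | $C^\infty$ | rank and involutivity criterion [4, 11] |
| Itô, smooth, $n\le2$ | $C^r$, $2\le r\le\infty$ | decided by the 3-jet (Section 2.2) |
| Itô, smooth, $n\ge3$ | $C^r$, $2\le r\le\infty$ | complete analytic (Theorem 8) |
| Itô, polynomial over $\mathbb Q$, $n\ge n_0$ | $C^\infty$ or $C^\omega$ | undecidable (Theorem 11) |

The general characterization in [11] asserts the existence of a function solving certain differential equations. For smooth systems with $n\ge3$, this quantifier over functions cannot be replaced by any Borel condition on the coefficients. The threshold $n=3$ is sharp.

### 7.2 Future Research

(i) Find the least dimension in Theorem 11. Our proof does not attempt to make $n_0$ small.

(ii) Determine whether smooth g-linearizability is a Borel condition on real analytic systems. The proof of Theorem 8 relies on coefficients that vanish to infinite order.
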